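# Forbidden Subgraphs Decide When Skeletal Greedy CIM is Consistent for Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linusson, Restadh and Solus identified two families of edges of the characteristic imset polytope, turn pairs and edge pairs, and built the algorithms skeletal greedy CIM and greedy CIM from them. We determine what these moves achieve for Gaussian data in the large-sample limit. Given the true skeleton, skeletal greedy CIM recovers the equivalence class of a DAG from every start and for every faithful Gaussian distribution if and only if the DAG avoids three kinds of induced subgraphs. In that case single arc reversals already suffice. The only connected skeletons all of whose acyclic orientations qualify are trees and complete graphs. Bounded lookahead does not remove the failures: on skeletons with $p$ nodes, one cycle and maximum degree three, an improvement can require $(p-2)/4$ consecutive turn pairs. We also compute the limiting probability that a sparse random DAG satisfies the criterion. Finally, for every fixed nondegenerate Gaussian distribution, faithful or not, the turn phase of greedy CIM makes no move with probability tending to one.

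## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for the causal structure of random variables $X_1,\dots,X_p$. A DAG encodes a list of conditional independence (CI) statements, and DAGs with the same list form a *Markov equivalence class* (MEC). Causal discovery asks for the MEC of the DAG that generated a sample. Score-based methods such as GES [2] and GIES [3] greedily increase the Bayesian Information Criterion (BIC). Hybrid methods first use CI tests to restrict the skeleton.

Studený, Hemmecke and Lindner [11] represented MECs as the vertices of a polytope $\operatorname{CIM}_p$ on which BIC is affine. Linusson, Restadh and Solus [5] showed that the MECs with skeleton $G$ span a face $\operatorname{CIM}_G$. They found two families of edges, *turn pairs* and *edge pairs*, which include all arc reversals and arc additions. Their *skeletal greedy CIM* estimates $G$ and then follows turn pairs, and their *greedy CIM* uses both families. In simulations on eight nodes, skeletal greedy CIM nearly always found the true MEC once it had the true skeleton. They inferred that further edges of $\operatorname{CIM}_G$ would add little. They also asked whether a phased version of greedy CIM ever uses the moves that GIES lacks.

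Later work described all edges of $\operatorname{CIM}_G$ when $G$ is a tree [6] and bounded the diameters of these polytopes [8]. On the statistical side, Nandy, Hauser and Maathuis [7] had given a Gaussian model on four nodes for which GES and hill-climbing, restricted to the true skeleton, are inconsistent. Their DAG is one of the obstructions below. We know of no earlier result that determines for which DAGs turn pairs, or arc reversals, suffice.

Our main result is such a determination (Theorem 3.2). Given the true skeleton, skeletal greedy CIM is consistent from every start and for all faithful Gaussian distributions exactly when the true DAG contains none of three kinds of induced subgraphs. Arc reversals alone are consistent on the same DAGs, so the additional turn pairs gain nothing in this sense. We then ask how many turn pairs a search must combine to escape a local optimum. If every 2-edge-connected component of the skeleton has at most $b$ edges, then $b$ suffice, and $b-2$ can be necessary even with a single cycle (Theorem 3.5).

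Next we show that, for any fixed nondegenerate Gaussian distribution, greedy CIM asymptotically never uses a turn pair (Theorem 3.8). This answers the question from [5] in the large-sample limit. In Section 4 we evaluate our criterion on the random DAGs used in [5], with $p\to\infty$. The longer proofs are in Appendix A.

## 2. Preliminaries

All graphs are simple. We write $\operatorname{pa}_{\mathcal G}(v)$ for the parents of $v$ in a DAG $\mathcal G$, and $\operatorname{ne}(v)$ for its neighbors in the skeleton $G$. A *collider* on a path or cycle is a node into which both of its arcs on that path or cycle point. A *trek* is a path without colliders. A *v-structure* is an induced subgraph $a\to v\leftarrow c$.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [12]. An arc $u\to v$ is *covered* if $\operatorname{pa}(v)=\operatorname{pa}(u)\cup\{u\}$. Reversing a covered arc gives an equivalent DAG [1].

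A *hole* is an induced cycle of length at least four. A *diamond* is $K_4$ minus an edge. A *paw* is a triangle with one pendant edge.

All distributions are centered Gaussians, identified with their positive definite covariance matrices $\Sigma$. We call $\Sigma$ *Markov* to $\mathcal G$ if
$$X_v=\sum_{u\in\operatorname{pa}_{\mathcal G}(v)}\beta_{vu}X_u+\xi_v$$
for some weights $\beta_{vu}$ and independent noises $\xi_v$ with variances $\sigma_v^2>0$. We call it *faithful* to $\mathcal G$ if its CI statements are exactly the d-separations of $\mathcal G$. Almost all parameters $(\beta,\sigma)$ give a faithful distribution [9].

Let $I(A;B\mid C)$ denote conditional mutual information. It is nonnegative and vanishes exactly when $X_A\perp X_B\mid X_C$. For single nodes it equals $-\frac12\log(1-\rho^2)$, where $\rho$ is the partial correlation. The chain rule gives
$$I(u;v\mid C\cup R)-I(u;v\mid C)=I(u;R\mid C\cup\{v\})-I(u;R\mid C).\tag{1}$$

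The *loss* of a DAG is
$$L_\Sigma(\mathcal G)=\frac12\log\frac{\prod_v\operatorname{Var}(X_v\mid X_{\operatorname{pa}_{\mathcal G}(v)})}{\det\Sigma}=\text{const}-\sum_v I(v;\operatorname{pa}_{\mathcal G}(v)).\tag{2}$$
It is nonnegative, is constant on MECs, and vanishes exactly when $\Sigma$ is Markov to $\mathcal G$. For $n$ independent samples with sample covariance $\hat\Sigma$, a DAG with $e$ arcs has
$$\operatorname{BIC}(\mathcal G)=\text{const}-nL_{\hat\Sigma}(\mathcal G)-\tfrac e2\log n .$$
On a fixed skeleton, increasing BIC therefore means decreasing $L_{\hat\Sigma}$. As $n\to\infty$, $L_{\hat\Sigma}$ converges to $L_\Sigma$.

The *characteristic imset* $c_{\mathcal G}$ is a $0/1$-vector indexed by the sets $T$ with $|T|\ge2$. It has $c_{\mathcal G}(T)=1$ exactly when some node of $T$ has all other nodes of $T$ as parents. It determines the MEC and depends only on it [11]. The polytope $\operatorname{CIM}_p$ is the convex hull of all these vectors, and $\operatorname{CIM}_G$ is the convex hull of those with skeleton $G$. Let $e_T$ denote the unit vectors.

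**Definition 2.1** ([5]). For nodes $i\ne j$, call $S\subseteq[p]\setminus\{i,j\}$ *admissible at $i$* if $c_{\mathcal G}(T\cup\{i\})=1$ for all nonempty $T\subseteq S$.

1. DAGs $\mathcal G,\mathcal H$ with the same skeleton form a *turn pair* if there are an edge $i-j$ and sets $S_i,S_j$, admissible at $i$ and $j$ respectively, such that
$$c_{\mathcal H}=c_{\mathcal G}+\sum_{T\subseteq S_i,\ T\not\subseteq\operatorname{ne}(j)}e_{T\cup\{i,j\}}-\sum_{T\subseteq S_j,\ T\not\subseteq\operatorname{ne}(i)}e_{T\cup\{i,j\}},$$
and at least one of the two sums is nonempty.
2. DAGs $\mathcal G,\mathcal H$ form an *edge pair* with respect to $(i,j,S)$ if $i$ and $j$ are nonadjacent in $\mathcal G$, the set $S$ is admissible at $i$, and $c_{\mathcal H}=c_{\mathcal G}+\sum_{T\subseteq S}e_{T\cup\{i,j\}}$.

Both kinds of pairs are unordered.

**Theorem 2.2** ([5, Section 3]). *Turn pairs and edge pairs give edges of $\operatorname{CIM}_p$. Two DAGs that differ by one arc reversal are equivalent or form a turn pair. Two DAGs that differ by one arc addition form an edge pair.*

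The *turn phase* follows BIC-improving turn pairs until none is left, and the *edge phase* does the same with edge pairs. Skeletal greedy CIM runs the turn phase from some orientation of the estimated skeleton. Greedy CIM starts at the empty graph and alternates an edge phase with a turn phase. Its *recurrent phased breadth-first* version cycles through edge pairs that add an edge, edge pairs that delete one, and turn pairs, always taking the best move.

Our negative results need only one property of turn pairs. Call DAGs $\mathcal G,\mathcal H$ with the same skeleton *hinged* if they are equivalent, or if there is an edge $i-j$ such that

- every v-structure of $\mathcal H$ that is not in $\mathcal G$ has the form $k\to i\leftarrow j$, and
- every v-structure of $\mathcal G$ that is not in $\mathcal H$ has the form $i\to j\leftarrow k$.

**Lemma 2.3.** *The DAGs of a turn pair are hinged. If two DAGs are hinged, so are their induced subgraphs on any node set.*

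*Proof.* An induced path on three nodes is a v-structure exactly when its imset entry is $1$. The first claim thus follows from the terms with $|T|=1$ in Definition 2.1. For the second, a node set either contains both $i$ and $j$, or contains no v-structure in which the two DAGs differ. ∎

## 3. Local Optima on the CIM Polytope

Let $\mathcal G^*$ be the true DAG and $G$ its skeleton. We call $\mathcal G^*$ *learnable* if the following holds for every $\Sigma$ faithful to $\mathcal G^*$: with probability tending to one as $n\to\infty$, every run of the turn phase, from every DAG with skeleton $G$, ends in the MEC of $\mathcal G^*$.

**Definition 3.1** (Obstruction). An *obstruction* in a DAG is an induced subgraph that is

1. a diamond, with any orientation,
2. a paw with exactly one v-structure, or
3. a hole whose colliders all lie among three consecutive nodes.

Thus a hole is an obstruction when it has exactly one collider, or exactly two colliders at distance two.

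**Theorem 3.2.** *The following are equivalent.*

1. *$\mathcal G^*$ is learnable.*
2. *$\mathcal G^*$ contains no obstruction.*
3. *For every $\Sigma$ faithful to $\mathcal G^*$, every other MEC with skeleton $G$ contains a DAG in which one arc reversal gives a DAG of smaller loss.*

*If $\mathcal G^*$ contains an obstruction, then there are a starting DAG and a nonempty open set of parameters of $\mathcal G^*$ for which, with probability tending to one, no run of the turn phase reaches the true MEC.*

**Example 3.3.** Let $\mathcal G^*$ consist of $b\to a\to d$ and $b\to c\to d$, with all weights $\frac12$ and unit noise variances. These parameters lie in the range simulated in [5]. An MEC on this cycle is determined by its set of colliders. We have $\det\Sigma=1$, and multiplying the residual variances gives the following values.

| colliders | $e^{2L}$ |
|---|---|
| $\{d\}$ | $1$ |
| $\{b\}$ | $\frac74\cdot\left(\frac{13}{14}\right)^2\cdot\frac23=\frac{169}{168}$ |
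| $\{b,d\}$ | $\left(\frac54\right)^2\cdot\frac23\cdot1=\frac{175}{168}$ |
| $\{a\}$ or $\{c\}$ | $\frac54\cdot\frac45\cdot\frac{13}{10}\cdot\frac56=\frac{182}{168}$ |

The other classes hinged to $\{b\}$ are $\{a\}$, $\{c\}$ and $\{b,d\}$. Hence the false class $\{b\}$ is a strict local optimum.

Learnable DAGs can nevertheless have many cycles. Direct the incidence graph of a finite projective plane from points to lines. It has no triangles, and each hole has at least three colliders. This gives learnable DAGs with $\Theta(p^{3/2})$ arcs. A guarantee that depends only on the skeleton is far more limited.

**Corollary 3.4.** *All DAGs with skeleton $G$ are learnable if and only if every component of $G$ is a tree or a complete graph.*

*Proof.* Trees and complete graphs contain no induced diamond, paw or hole. Conversely, consider a component that is neither a tree nor complete. If it has no hole, then it has a triangle, which lies in a maximal clique $Q$. Some node outside $Q$ has both a neighbor and a non-neighbor in $Q$. These three nodes and a third node of $Q$ induce a paw or a diamond. Any induced diamond, paw or hole can be oriented as an obstruction, and this orientation extends acyclically to $G$. ∎

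One might try to repair the algorithm by looking several moves ahead. Define the *depth* of $\mathcal G^*$ as the least $k\geq1$ such that, for every faithful $\Sigma$, every false MEC with skeleton $G$ is within $k$ turn pairs of an MEC of smaller loss. By Theorem 3.2, the learnable DAGs are those of depth one.

**Theorem 3.5.**

1. *If every 2-edge-connected component of $G$ has at most $b$ edges, where $b\ge1$, then $\mathcal G^*$ has depth at most $b$.*
2. *For every $b\ge4$ there are inequivalent DAGs $\mathcal G^*$ and $\mathcal G$ on $4b-6$ nodes with the following properties. Their common skeleton has maximum degree three and exactly one cycle, of length $b$. For a nonempty open set of parameters of $\mathcal G^*$, every DAG $\mathcal H\neq\mathcal G$ with this skeleton and $L_\Sigma(\mathcal H)\le L_\Sigma(\mathcal G)$ lacks $b-2$ pairwise edge-disjoint v-structures of $\mathcal G$. In particular, $\mathcal G^*$ has depth at least $b-2$.*

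So adding one edge to a tree can raise the depth from $1$ to at least $(p-2)/4$. Part (2) also rules out every family of moves on $\operatorname{CIM}_G$ that changes fewer than $(p-2)/4$ v-structures at a time.

We now turn to greedy CIM. We first record that edge pairs are exactly the moves of GES. This follows quickly from Chickering's theorem, and is essentially Studený's description of inclusion neighbors [10, Chapter 8].

**Proposition 3.6.** *Let $\mathcal G,\mathcal H$ be an edge pair with respect to $(i,j,S)$. Then adding an arc between $i$ and $j$ to some DAG equivalent to $\mathcal G$ gives a DAG equivalent to $\mathcal H$.*

*Proof.* Use Möbius inversion to define $m(T)$, for $|T|\ge2$, by
$$\sum_{T\subseteq A}m(T)=\tfrac12\sum_{v\in A}\log\Sigma_{vv}-\tfrac12\log\det\Sigma_{A,A}.$$
Then $\sum_vI(v;\operatorname{pa}_{\mathcal G}(v))=\sum_Tc_{\mathcal G}(T)m(T)$ and $I(i;j\mid S)=\sum_{T\subseteq S}m(T\cup\{i,j\})$. Hence $L_\Sigma(\mathcal G)=L_\Sigma(\mathcal H)+I(i;j\mid S)$.

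Take $\Sigma$ faithful to $\mathcal G$. Then $L_\Sigma(\mathcal H)=0$, so every d-separation of $\mathcal H$ holds in $\mathcal G$. By [2, Theorem 4], this implies that $\mathcal H$ is obtained from $\mathcal G$ by covered reversals and arc additions. The skeletons differ only in $i-j$, so there is exactly one addition. ∎

Conjecture 3.8 of [5] asserts in addition that the new arc can be taken to be $j\to i$. That direction cannot be prescribed. Let $\mathcal G$ be $a\to i\leftarrow b$ with $j$ isolated, and obtain $\mathcal H$ by adding $i\to j$. This is an edge pair with respect to $(i,j,\emptyset)$. However, $\mathcal G$ is alone in its MEC, and adding $j\to i$ creates v-structures that $\mathcal H$ lacks.

Call $\mathcal G$ *tight* for $\Sigma$ if $\Sigma$ is Markov to $\mathcal G$ and has all its weights nonzero in every DAG equivalent to $\mathcal G$.

**Proposition 3.7.** *Suppose $\mathcal G$ is tight for $\Sigma$, and $\mathcal H$ is hinged to $\mathcal G$. If $\Sigma$ is Markov to $\mathcal H$, then $\mathcal H$ is equivalent to $\mathcal G$.*

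**Theorem 3.8.** *Fix any positive definite $\Sigma$. With probability tending to one as $n\to\infty$, neither greedy CIM nor its recurrent phased breadth-first version makes a move in a turn phase. Moreover, with the same tie-breaking, the latter returns the same MEC as GES.*

*Proof.* With probability tending to one, the following hold for all DAGs at once.

(a) If $\Sigma$ is Markov to $\mathcal G$ but not to $\mathcal H$, then $\operatorname{BIC}(\mathcal G)>\operatorname{BIC}(\mathcal H)$.

(b) Adding $u\to v$ to $\mathcal G$ raises BIC if $I(u;v\mid\operatorname{pa}_{\mathcal G}(v))>0$, and lowers it otherwise.

Indeed, a nonzero difference in loss contributes a term of order $n$ to BIC. A vanishing partial correlation contributes $O_P(1)$, against a penalty of $\frac12\log n$.

Suppose no addition improves $\mathcal G$. By (b), given its parents, each node is independent of each of its other non-descendants. For Gaussians these independences hold jointly, so $\Sigma$ is Markov to $\mathcal G$. By (a), all later moves preserve this property. If also no deletion from an equivalent DAG improves BIC, then (b) shows that the current DAG is tight.

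In both algorithms the first turn phase therefore starts at a tight DAG. By Lemma 2.3, Proposition 3.7 and (a), no turn pair improves it. By (b) and Proposition 3.6, no edge pair does either, so the algorithm stops. Finally, Theorem 2.2 and Proposition 3.6 identify the first two phases of the phased version with those of GES. ∎

## 4. Random DAGs

The simulations in [5] draw an Erdős–Rényi graph with expected degree $d$ and orient it by a uniformly random ordering of the nodes. Theorem 3.2 gives the limiting probability that the result is learnable.

**Theorem 4.1.** *Fix $d>0$, and let the edge probability be $d/(p-1)$. As $p\to\infty$, the probability that the random DAG is learnable tends to $e^{-\lambda(d)}$, where*
$$\lambda(d)=\frac{(d-1)e^{2d}-3d+9}{4}-\frac{d^4}{24}-(d+2)e^{-d}.$$

*Proof.* Generate the ordering by independent uniform labels in $[0,1]$. Call a triangle *bad* if its middle node has a parent outside the triangle. Call a longer cycle *bad* if its colliders lie among three consecutive nodes. The expected number of diamonds is $O(1/p)$. In the absence of diamonds, an obstructing paw exists exactly when a bad triangle does.

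We first count the bad orderings of a fixed cycle of length $m\ge4$. There are $m2^{m-2}$ orderings with one collider. Now fix a node $v$, and count the orderings whose colliders are exactly the two neighbors of $v$.

The other $m-1$ nodes form a trek. Listing them from last to first removes an end of the trek at each step, which gives a word of length $m-2$ in the letters *left* and *right*. Both letters must occur. There are $2^{m-1-k}$ words in which the second of the two letters first occurs at step $k$, and for each of them $v$ has $m-k$ possible positions. The count is therefore
$$\sum_{k=2}^{m-2}(m-k)2^{m-1-k}=(m-3)2^{m-2}.$$

For $m\ge5$ the colliders determine $v$, so $m(m-2)2^{m-2}$ orderings are bad in total. The expected number of $m$-cycles is at most $d^m/(2m)$ and tends to this value. Hence the expected number of bad $m$-cycles is at most, and tends to,
$$\lambda_m=(m-2)2^{m-3}d^m/m!\,.$$

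All 4-cycles are bad, which gives the limit $d^4/8=\lambda_4-d^4/24$. A middle node with label $t$ has no outside parent with limiting probability $e^{-dt}$. The limit for bad triangles is thus
$$\frac{d^3}6-d^3\int_0^1t(1-t)e^{-dt}\,dt=\lambda_3-\bigl(d-2+(d+2)e^{-d}\bigr).$$
Since $\sum_{m\ge3}\lambda_m=\frac14\bigl((d-1)e^{2d}+d+1\bigr)$, these limits sum to $\lambda(d)$.

Fix $M$, and consider the factorial moments of the number of bad cycles of length at most $M$. Tuples of cycles that share a node contribute $O(1/p)$, because their union has more edges than nodes. In a tuple of disjoint cycles the orderings are independent. Given the labels of the tuple, the events that its middle nodes have outside parents are asymptotically independent. By the method of moments [4, Chapter 6], the count is asymptotically Poisson, with mean the sum of the above limits for $m\le M$.

With probability tending to one, all cycles of length at most $M$ are induced. The probability of a longer bad cycle is at most $\sum_{m>M}\lambda_m$. Let $M\to\infty$ and apply Theorem 3.2. ∎

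The limit is about $0.98$ for $d=\frac12$, about $0.70$ for $d=1$, and below $10^{-5}$ for $d=2$.

## 5. Discussion

Turn pairs connect the vertices of $\operatorname{CIM}_G$ for every $G$ [5]. They provide an improving path to the truth, from every start and for all faithful Gaussian models, exactly when the true DAG has no obstruction. Beyond that class, additional moves are needed for consistency. By Theorem 3.5, some of them must change linearly many v-structures at once, even on skeletons with a single cycle.

These results do not contradict the simulations in [5]. Learnability is a guarantee over all weights and all starts, so Theorem 4.1 does not estimate the success rate for random weights or for a particular starting rule. Theorem 3.8 concerns a fixed distribution with $n\to\infty$, and leaves room for turn pairs to help in finite samples. It does explain why GIES and the phased version of greedy CIM should agree on large samples, as was observed in [5]. It would be interesting to find the depth of a general DAG, and the analogue of Theorem 3.2 for discrete data.

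## Appendix A. Proofs of Theorems in Section 3

An arc of a DAG with skeleton $G$ is *right* if it belongs to $\mathcal G^*$, and *wrong* otherwise. The first lemma adapts the argument for [5, Proposition 3.5].

**Lemma A.1.** *If $\mathcal G\ne\mathcal G^*$, then $\mathcal G$ has a wrong arc $u\to v$ such that all arcs into $u$ are right and reversing $u\to v$ gives a DAG.*

*Proof.* Fix a topological order of $\mathcal G$. Let $v$ be the first node with a wrong incoming arc, and let $u$ be the last node for which $u\to v$ is wrong. All arcs into nodes before $v$ are right, including those into $u$. Any other directed path from $u$ to $v$ would consist of right arcs. Together with $v\to u$, it would form a directed cycle in $\mathcal G^*$. ∎

**Lemma A.2.** *Let $\Sigma$ be faithful to $\mathcal G^*$, and let $u\to v$ have the properties in Lemma A.1. Put $A=\operatorname{pa}_{\mathcal G}(u)$ and $B=\operatorname{pa}_{\mathcal G}(v)\setminus\{u\}$. Suppose that some $C\subseteq A\cap B$ satisfies*
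$$I(v;A\setminus C\mid C)=0\quad\text{and}\quad I(u;B\setminus C\mid C\cup\{v\})=0.$$
*Then $u\to v$ is covered, or reversing it strictly decreases the loss.*

*Proof.* By (2) and two applications of (1), the decrease is
$$I(u;v\mid A)-I(u;v\mid B)=I(v;A\setminus C\mid C\cup\{u\})+I(u;B\setminus C\mid C).$$
If $a\in A\setminus C$, then the path $v\to u\leftarrow a$ of $\mathcal G^*$ is d-connecting given $C\cup\{u\}$. If $b\in B\setminus C$, then the path $u\leftarrow v-b$ is d-connecting given $C$. By faithfulness, the decrease is positive unless $A=B=C$. ∎

**Lemma A.3.** *Suppose $\mathcal G^*$ has no obstruction and $\Sigma$ is Markov to $\mathcal G^*$. Let $Q$ be a maximal clique and $v\in Q$. Put $N=Q\setminus\{v\}$ and $M=\operatorname{ne}(v)\setminus Q$. With parents and children taken in $\mathcal G^*$:*

1. *The parents of $v$ in $N$ are jointly independent of the parents of $v$ in $M$.*
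2. *If $v$ has a child in $Q$, then $X_N\perp X_M\mid X_v$.*

*Proof.* No $x\in M$ is adjacent to any $y\in N$. Otherwise, by maximality, $x$ has a non-neighbor $y'\in N$, and $\{v,x,y,y'\}$ induces a diamond.

We claim that no trek avoiding $v$ joins $N$ to $M$. Suppose otherwise, and take a shortest one, with ends $a$ and $c$. It has an interior node, since $a$ and $c$ are nonadjacent. No interior node is a neighbor of $v$, since subpaths of treks are treks.

This trek also has no chord $x\to y$. The path shortened along such a chord could have a collider only at $y$. In that case the original trek would contain a directed path from $y$ to $x$, contradicting acyclicity. So the shortened path would be a shorter trek.

The trek and $v$ therefore form a hole whose colliders lie among $a,v,c$. This is an obstruction, which proves the claim.

Let $\bar N$ and $\bar M$ consist of $N$ and $M$, respectively, together with their ancestors in $\mathcal G^*-v$. By the claim, they are disjoint. Substitute the structural equations recursively, stopping at $v$. This expresses $X_N$ in terms of $X_v$ and $\xi_{\bar N}$, and $X_M$ in terms of $X_v$ and $\xi_{\bar M}$. The variable $X_v$ does not occur in the expressions for the parents of $v$. This proves (1).

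For (2), let $w\in Q$ be a child of $v$. If $v$ had parents $y\in N$ and $x\in M$, then $\{x,v,y,w\}$ would induce a paw with exactly one v-structure. So one of $N$ and $M$ contains no parent of $v$. Suppose it is $N$; the other case is symmetric. Then $(X_v,X_M)$ is a function of $(\xi_v,\xi_{\bar M})$, and hence independent of $\xi_{\bar N}$. Since $X_N$ is a function of $X_v$ and $\xi_{\bar N}$, statement (2) follows. ∎

For the counterexamples we rewrite (2) on a fixed skeleton as
$$L_\Sigma(\mathcal G)=\text{const}-\sum_vg_v(\operatorname{pa}_{\mathcal G}(v)),\qquad g_v(P)=I(v;P)-\sum_{u\in P}I(v;u).\tag{3}$$
Here $g_v(P)=0$ if $|P|\le1$. By (1), for $u\notin P$,
$$g_v(P\cup\{u\})=g_v(P)-I(u;P)\quad\text{whenever }X_u\perp X_P\mid X_v.\tag{4}$$

**Lemma A.4.** *For every obstruction $\mathcal K^*$ there are a matrix $\Sigma$ Markov to $\mathcal K^*$ and an inequivalent DAG $\mathcal K$ with the same skeleton, such that every other MEC hinged to $\mathcal K$ has larger loss than $\mathcal K$.*

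*Proof.* We name variables after their nodes. The noises $\xi,\xi'$ are independent standard normals, independent of the variables introduced before them.

**Case I, the diamond.** Let $a,c$ be the nonadjacent nodes and $b,d$ the other two. An MEC is determined by the set $S\subseteq\{b,d\}$ of nodes that do not form a v-structure with $a$ and $c$. Its loss is $I(a;c\mid S)$. Complementary sets give classes that are not hinged, because the paths $a-b-c$ and $a-d-c$ share no edge.

Suppose the true set is a singleton, say $\{b\}$. Use the distribution of Example 3.3. For $S=\emptyset,\{b\},\{d\},\{b,d\}$, the squared partial correlations of $a$ and $c$ are $\frac1{25},0,\frac1{169},\frac1{25}$.

Suppose the true set is $\emptyset$ or $\{b,d\}$. Let $a,c$ be independent standard normals, and put $b=a+c+\xi$ and $d=a-c+\xi'$. The four values are now $0,\frac14,\frac14,0$.

In both cases, take for $\mathcal K$ the class of the complement of the true set.

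**Case II, the paw.** Let $a,b,c$ be the triangle, and let $x\to b\leftarrow a$ be the true v-structure. An MEC is determined by the set $P\subseteq\{a,c\}$ of nodes that form a v-structure with $x$. Represent it by directing $x\to b$ and ordering the triangle so that exactly $P$ precedes $b$. By (2), its loss is $\text{const}-I(x;b\mid P)$.

Let $x,a$ be independent standard normals, and put $b=x+a+\xi$ and $c=b-3a+\xi'$. For $P=\emptyset,\{a\},\{c\},\{a,c\}$, the squared partial correlations of $x$ and $b$ are $\frac13,\frac12,\frac7{18},\frac14$. The classes $\{c\}$ and $\{a\}$ are not hinged, because the gained and the lost v-structure have the same collider. Take for $\mathcal K$ the class $\{c\}$.

In the remaining cases the skeleton is a hole, and an MEC is determined by its nonempty set $Z$ of pairwise nonadjacent colliders. By (3), its loss is $\text{const}-\sum_{v\in Z}w_v$, where $w_v=g_v(\operatorname{ne}(v))$. Any other hinged class arises by adding a collider, removing one, or moving one to an adjacent node.

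**Case III, a hole with one collider.** Example 3.3 covers length four. Otherwise let the nodes be $v_1,\dots,v_m$ in cyclic order, with $m\ge5$ and true collider $v_m$. Let $v_1,\dots,v_m$ be a Markov chain with correlation $\frac12$ on the two links at $v_3$ and $\frac34$ on the other links. This distribution is Markov to $\mathcal K^*$, and
$$w_{v_i}=-I(v_{i-1};v_{i+1})\quad(1<i<m),\qquad w_{v_1}=w_{v_m}=-I(v_1;v_m).$$
All these numbers are negative. The relevant correlation is $\frac14$ for $v_3$, and $\frac38$ for $v_2$ and $v_4$. Hence $w_{v_3}$ exceeds both $w_{v_2}$ and $w_{v_4}$. Take $Z=\{v_3\}$.

**Case IV, a hole with two colliders.** Let the nodes be $v,a,t_1,\dots,t_k,c$ in cyclic order, with true colliders $a$ and $c$. Let $t_1,\dots,t_k$ be a Markov chain with variances $2$ and consecutive correlations $r\in(0,1)$. Let $v$ be an independent standard normal, and put
$$a=v+t_1+\xi,\qquad c=v-t_k+\xi'.$$
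Then $e^{2w_a}=e^{2w_c}=\frac32$.

If $k=1$, then $e^{2w_v}=\frac{27}{16}$ and $e^{2w_{t_1}}=\frac54$. Take $Z=\{v,t_1\}$. The only available moves remove a collider, and both increase the loss.

If $k\ge2$, then $e^{2w_v}\to\frac{27}{16}$ as $r\to1$. Fix $r$ so that $w_v>w_a=w_c$. The two neighbors of each $t_i$ are dependent, but independent given $t_i$. Thus $w_{t_i}<0$ by (4). Take $Z=\{v\}$. ∎

### Proof of Theorem 3.2

**(2) implies (3).** In a false MEC, choose $\mathcal G$ with as few wrong arcs as possible. Let $u\to v$ be given by Lemma A.1. It is not covered, by the choice of $\mathcal G$. Define $A$ and $B$ as in Lemma A.2, and let $Q$ be a maximal clique containing $u$ and $v$.

The graph is acyclic both before and after the reversal, so $A\cap Q=B\cap Q$. Call this set $C$. All of $A\cup\{v\}$ are parents of $u$ in $\mathcal G^*$. Lemma A.3(1), applied at $u$, gives $X_{C\cup\{v\}}\perp X_{A\setminus C}$. Since $u\in Q$ is a child of $v$ in $\mathcal G^*$, Lemma A.3(2) gives $X_{C\cup\{u\}}\perp X_{B\setminus C}\mid X_v$. These statements imply the hypotheses of Lemma A.2, so the reversal decreases the loss.

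**(3) implies (1).** By Theorem 2.2, every false MEC has a turn pair that decreases $L_\Sigma$. There are finitely many MECs. With probability tending to one, all these turn pairs therefore also decrease $L_{\hat\Sigma}$. The turn phase can then stop only at the true MEC.

**(1) implies (2), and the last assertion.** Suppose $\mathcal G^*$ induces an obstruction on a node set $U$. Take $\Sigma$ and $\mathcal K$ from Lemma A.4. Choose $\delta>0$ so that every other class hinged to $\mathcal K$ has loss at least $L_\Sigma(\mathcal K)+\delta$.

Extend $\Sigma$ to $\Sigma_0$ by making the variables outside $U$ independent standard normals. Then $\Sigma_0$ is Markov to $\mathcal G^*$, and $L_{\Sigma_0}(\mathcal G)=L_\Sigma(\mathcal G|_U)$ for every $\mathcal G$. For all parameters of $\mathcal G^*$ in a small open neighborhood of those of $\Sigma_0$, we have
$$\bigl|L_{\hat\Sigma}(\mathcal G)-L_\Sigma(\mathcal G|_U)\bigr|<\delta/2\quad\text{for all }\mathcal G$$
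with probability tending to one.

Start at an acyclic orientation of $G$ that extends $\mathcal K$. By Lemma 2.3, a turn pair that moves the restriction to $U$ out of the class of $\mathcal K$ increases $L_{\hat\Sigma}$. The restriction therefore stays in that class, and the true MEC is never reached. The open neighborhood contains faithful parameters, so $\mathcal G^*$ is not learnable. ∎

### Proof of Theorem 3.5

**Part (1).** Let $\Sigma$ be faithful. In a false MEC, choose $\mathcal G$ with as few wrong arcs as possible. Contracting the 2-edge-connected components, single nodes included, turns $\mathcal G$ into an oriented forest. In a topological order of this forest, let $K$ be the first component that contains a wrong arc or the tail of a wrong bridge. All bridges directed into $K$ by $\mathcal G$ are right.

*Case I, $K$ contains a wrong arc.* Obtain $\mathcal H$ from $\mathcal G$ by orienting $K$ as in $\mathcal G^*$. Every cycle lies within one component, so $\mathcal H$ is a DAG. Let $W$ consist of $K$ and the tails of the bridges that $\mathcal G$ directs into $K$. Then $\mathcal H|_W=\mathcal G^*|_W$.

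Every path of $G$ between two nodes of $W$ stays in $W$. Hence the marginal $\Sigma_{W,W}$ is faithful to $\mathcal H|_W$. Only nodes of $K$ change their parents, and these parents lie in $W$. Therefore
$$L_\Sigma(\mathcal G)-L_\Sigma(\mathcal H)=L_{\Sigma_{W,W}}(\mathcal G|_W)\ge0.$$

Suppose equality holds. Then every d-separation of $\mathcal G|_W$ holds in $\mathcal H|_W$. For an induced path $a-v-c$, any set that d-separates $a$ from $c$ contains $v$ exactly when $v$ is not a collider. So the two restrictions have the same v-structures. Then $\mathcal H$ is equivalent to $\mathcal G$ and has fewer wrong arcs, a contradiction.

Thus $\mathcal H$ has smaller loss. By Lemma A.1, applied repeatedly with $\mathcal H$ in place of $\mathcal G^*$, it is reached from $\mathcal G$ by at most $b$ arc reversals through DAGs. Each reversal is an equivalence or a turn pair.

*Case II, $K$ contains no wrong arc.* Then there is a wrong bridge $u\to v$ with $u\in K$, and all arcs into $u$ are right. Reversing a bridge preserves acyclicity, and this arc is not covered, by the choice of $\mathcal G$. Define $A$ and $B$ as in Lemma A.2.

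In $\mathcal G^*$, a trek from $v$ to $A$ would begin with $v\to u$ and continue as a directed path to a parent of $u$. This is impossible, so $I(v;A)=0$. Every path from $u$ to $B$ begins with $u\leftarrow v$, so $I(u;B\mid v)=0$. Lemma A.2 with $C=\emptyset$ shows that one reversal decreases the loss.

**Part (2).** Let $\mathcal G^*$ contain the path $v_0\to v_1\to\dots\to v_{b-1}$ and the arc $v_0\to v_{b-1}$. For $i=0$ and for $2\le i\le b-2$, add three nodes $x_i,y_i,z_i$ with arcs
$$y_i\to x_i\leftarrow z_i,\qquad x_i\to v_i.$$
The skeleton has $4b-6$ nodes, maximum degree three and one cycle. Obtain $\mathcal G$ by reversing the path from $v_1$ to $v_{b-1}$.

Choose the following weights, where $\eta>0$ and $\varepsilon\ge0$ are small. Choose the noise variances so that every variable has variance one.

| arc | weight |
|---|---|
| $y_i\to x_i$ and $z_i\to x_i$ | $1/2$ |
| $x_0\to v_0$ | $3/4$ |
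| $x_i\to v_i$, $i\ge2$ | $\varepsilon$ |
| $v_0\to v_1$ | $\eta$ |
| $v_i\to v_{i+1}$, $i\ge1$ | $1/2$ |
| $v_0\to v_{b-1}$ | $0$ |

The arcs of nonzero weight form a forest, so each nonzero weight is the correlation of its two ends. Put $\gamma=g_{x_i}(\{y_i,z_i\})>0$. Define the *cost* of $x_i$ in a DAG as $\gamma-g_{x_i}$, and the cost of $v_i$ as $-g_{v_i}$, evaluated at their parent sets. By (3), the loss is a constant plus the total cost.

First let $\varepsilon=0$. By (3) and (4), the costs are as follows.

- For $i\ge2$, the node $x_i$ costs $0$ if both $y_i$ and $z_i$ are its parents, and $\gamma$ otherwise.
- The node $x_0$ costs $0$ if its parent set is $\{y_0,z_0\}$. Otherwise it costs at least $\min\{\gamma,I(v_0;\{y_0,z_0\})\}$.
- For $i\ge1$, the node $v_i$ costs $0$ unless it is a collider on the cycle. As a collider it costs $I(v_{i-1};v_{i+1})$ if $i\le b-2$, and $I(v_0;v_{b-1})>0$ if $i=b-1$.
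- The node $v_0$ has nonnegative cost. If its parents include $x_0$ and a cycle neighbor $t$, it costs at least $I(x_0;t)>0$.

The total cost of $\mathcal G$ is $\kappa=I(v_0;v_2)$, which corresponds to the correlation $\eta/2$. Fix $\eta$ so small that $\kappa$ is less than $\gamma$, $I(v_0;\{y_0,z_0\})$ and $I(v_1;v_3)$. These three numbers do not depend on $\eta$. Also $\kappa<I(x_0;v_1)$, since the latter corresponds to the correlation $3\eta/4$.

Let $\mathcal H$ have total cost at most $\kappa$. By the list above, it contains every $y_i\to x_i\leftarrow z_i$ and the path $x_0\to v_0\to v_1$. Moreover, none of $v_2,\dots,v_{b-2}$ is a collider on the cycle. There are two possibilities.

- If $v_1$ is a collider, then all other costs vanish. So $v_{b-1}$ is neither a collider nor a parent of $v_0$, and the cycle is oriented as in $\mathcal G$.
- Otherwise $v_{b-1}$ is the only collider, and the cycle is oriented as in $\mathcal G^*$.

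Let $\mathcal T$ and $\mathcal T^*$ be the sets of DAGs that agree with $\mathcal G$ and $\mathcal G^*$, respectively, except possibly on the edges $x_i-v_i$ with $i\ge2$. We have shown that every DAG outside $\mathcal T\cup\mathcal T^*$ has larger loss than $\mathcal G$. By continuity this remains true for some $\varepsilon>0$, which we now fix.

Within $\mathcal T$, reversals of the arcs $x_i\to v_i$ affect disjoint pairs of nodes, so their effects add. By (4), reversing $x_i\to v_i$ increases the loss by
$$I(v_i;\{y_i,z_i\})-I(x_i;v_{i+1})=\frac12\log\frac{1-\varepsilon^2/4}{1-\varepsilon^2/2}>0.$$
Hence every DAG outside $\mathcal T^*\cup\{\mathcal G\}$ has larger loss than $\mathcal G$. These finitely many strict inequalities hold on an open set of parameters, which contains faithful ones.

Every member of $\mathcal T^*$ lacks the v-structures
$$v_0\to v_1\leftarrow v_2\qquad\text{and}\qquad x_i\to v_i\leftarrow v_{i+1}\quad(2\le i\le b-2)$$
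of $\mathcal G$. There are $b-2$ of them, and they are pairwise edge-disjoint. By Lemma 2.3, a turn pair removes at most one of them. ∎

### Proof of Proposition 3.7

We use induction on the number of nodes, the case of one node being trivial. Let $v$ be a sink of $\mathcal H$. We show that $v$ is also a sink of some DAG equivalent to $\mathcal G$.

Let $t\ne v$ be nonadjacent to $v$. In any DAG with this skeleton to which $\Sigma$ is Markov,
$$(\Sigma^{-1})_{vt}=\sum_{c\,:\ v\to c\leftarrow t}\beta_{cv}\beta_{ct}/\sigma_c^2.$$
For $\mathcal H$ the sum is empty, so this entry is zero. For $\mathcal G$, each term corresponds to a v-structure that $\mathcal H$ lacks. Two such v-structures would share no edge. Since the DAGs are hinged, there is at most one term. By tightness, a single term would be nonzero. Hence $\mathcal G$ has no v-structure of the form $v\to c\leftarrow t$.

Replace $\mathcal G$ by an equivalent DAG in which $v$ has as few children as possible. Suppose $v$ still has a child, and let $c$ be its first child in a topological order. Every other parent of $c$ is adjacent to $v$ and precedes $c$, so it is a parent of $v$. The arc $v\to c$ is not covered, since reversing it would reduce the number of children of $v$. So $v$ has a parent $u$ that is not adjacent to $c$.

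Now $u\to v\leftarrow c$ is a v-structure of $\mathcal H$ but not of $\mathcal G$. Thus $v$ is the node $i$ in the definition of hinged DAGs, and all v-structures in which the two DAGs differ contain $v$. It follows that $\mathcal G-v$ and $\mathcal H-v$ are equivalent. As $v$ is a sink of $\mathcal H$, the marginal of the other variables is Markov to $\mathcal H-v$, and hence to $\mathcal G-v$.

Let $W$ be the set of nodes other than $v$ that precede $c$. It contains no descendant of $v$ in $\mathcal G$, so $\xi_v$ and $\xi_c$ are independent of $X_W$. Substitute the equation for $X_v$ into the equation for $X_c$. This shows that $X_u$ has coefficient $\beta_{cv}\beta_{vu}\ne0$ in the regression of $X_c$ on $X_W$. Since $u$ is not a parent of $c$, this contradicts the Markov property for $\mathcal G-v$.

Hence $v$ is a sink of both DAGs. Every DAG equivalent to $\mathcal G-v$ extends, by adding the sink $v$, to a DAG equivalent to $\mathcal G$. So $\mathcal G-v$ is tight for the marginal. By Lemma 2.3 and induction, $\mathcal G-v$ and $\mathcal H-v$ are equivalent. Adding the common sink $v$ shows that $\mathcal G$ and $\mathcal H$ are equivalent. ∎
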